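# When are the random projections of a distribution axially symmetric?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random vector in $\mathbb R^d$ with finite mean, and let $2\le m\le d-1$. This paper determines when the projection of $X$ onto a uniformly random $m$-dimensional subspace is almost surely axially symmetric, about an axis that may depend on the subspace in any way. After centering, exactly two overlapping families of laws have this property. In the first, the law of $h^\top X$, $\|h\|=1$, depends only on one quadratic form of $h$ and, inside a double cone, on the half of the cone containing $h$. In the second, $X$ is centrally symmetric and invariant under the orthogonal group of a subspace of dimension $d-m+1$. In particular, $X$ itself has an axis of symmetry. Under Carleman's condition, symmetry with positive probability suffices and the first family simplifies. Finiteness of all moments is not enough for either conclusion. As an application, a convex body in $\mathbb R^3$ with $C^2$ boundary and positive curvature whose radiographs have an axis of symmetry, for a set of directions of positive measure, is an ellipsoid or a body of revolution.

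*Keywords:* axial symmetry, random projections, Cramér–Wold theorem, characterization of distributions, geometric tomography

*2020 MSC:* 62H05, 60E10, 52A20

## 1. Introduction

The symmetry of a multivariate distribution is often judged from a projection. A scatter plot is one example. Another is a radiograph, which in the parallel-beam model is a planar marginal of a three-dimensional density. Cholaquidis et al. [5] estimate axes of symmetry by comparing one-dimensional projections, and apply their method to a chest radiograph. The axis found in this way belongs to a projection of the object. This raises the question of what such an axis says about the object itself.

Central, spherical and elliptical symmetry pass to all projections. Axial symmetry does not. There are also two different mechanisms that can produce an axis in a projection. If the law is rotationally symmetric about a line, the projection of that line is an axis. If the law is Gaussian, each projection is symmetric about its own principal axes, and these are in general not projections of axes of the original law.

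We determine all laws with finite mean whose random $m$-dimensional projections almost surely have an axis, for every $2\le m\le d-1$ (Theorem 1). No density is required, and no regularity is imposed on the way the axis depends on the subspace. One consequence is a Cramér–Wold device in which the symmetry is not specified in advance: if almost every projection has some axis, then so does the law. Under Carleman's condition the probability that a random projection has an axis is zero or one, and the list of laws takes a simpler form (Theorem 2). Without that condition there are further laws on the list, which are neither centrally symmetric nor rotationally symmetric about a line.

Existing projection criteria for invariance, which rest on [6, 7], compare $X$ with its image under a transformation of the whole space. The transformation is given in Fraiman et al. [9] and unknown in [5], but in both cases it is the same for all projections. In our problem it changes from one projection to the next, and need not extend to a symmetry of $X$.

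The closest results that we know of come from geometric tomography. Myroshnychenko et al. [10, Corollary 1.11] prove that a continuous function on $\mathbb S^2$ is constant if its restriction to every great circle is invariant under a rotation other than $\pm \mathrm I$; see [11, 13] for related work on rotational symmetries. For reflections, they observe that the sum of an ellipsoid and a ball has symmetric shadows, although it need not be an ellipsoid or a body of revolution [10, Proposition 4.5]. The probabilistic analogue of this example belongs to our first family. Reflection symmetries of sections, motivated by a conjecture of Bezdek, are studied in [1]. We are not aware of an earlier classification of the distributions considered here.

The proof starts from a locally differentiable choice of axes. A rank computation leaves two possibilities. Either the axial symmetries extend to open sets of directions and generate a large rotation group, or two pieces of a level set satisfy a bilinear identity that forces them onto one quadric. The identity is the spherical form of the Joachimsthal relation, which Arnold and Tabachnikov [2] showed to characterize conics and their higher-dimensional analogues. Since characteristic functions need not be analytic, passing from local to global information takes a separate argument, of Helly type.

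## 2. Setup and motivation

Throughout, $d\ge3$, $2\le m\le d-1$, $\mathbb E\|X\|<\infty$ and $\mathbb E(X)=0$. We write $\mathbb S$ for the unit sphere of $\mathbb R^d$, $\psi_X$ for the characteristic function of $X$, and $R_u=2uu^\top-\mathrm I_d$ for $u\in\mathbb S$. Let $\mathbb G$ be the Grassmannian of $m$-dimensional subspaces, with its uniform distribution $\nu$. For a subspace $M$, let $\pi_M$ be the orthogonal projection onto $M$, and let $O(M)$ be the group of orthogonal maps fixing $M^\perp$ pointwise.

**Definition 1.** *For a subspace $E$, let $\mathcal U(E)=\{u\in E\cap\mathbb S: R_u\pi_EX\overset d=\pi_EX\}$. The projection $\pi_EX$ is axially symmetric if $\mathcal U(E)\ne\emptyset$.*

For $x,y\in\mathbb S$, write $x\sim y$ if $x^\top X\overset d=y^\top X$. By the Cramér–Wold theorem [6], for $u\in E\cap\mathbb S$,

$$u\in\mathcal U(E)\iff R_ux\sim x\ \text{ for all }x\in E\cap\mathbb S.\tag{1}$$

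The relation $\sim$ is closed. By compactness, so is the set $\{E\in\mathbb G:\mathcal U(E)\neq\emptyset\}$.

The symbol $\nabla$ always denotes the gradient on the sphere. For a quadratic form $q(x)=x^\top Ax$ with $A$ symmetric, $\nabla q(x)=2(Ax-q(x)x)$, and

$$q(R_ux)-q(x)=-2\langle u,x\rangle\langle\nabla q(u),x\rangle.\tag{2}$$

Thus $R_u$ preserves $q$ on $E\ni u$ whenever $\nabla q(u)\perp E$. We call $q$ *nonscalar* if $A$ is not a multiple of $\mathrm I_d$. In that case $\nabla q\ne0$ on a dense open subset of $\mathbb S$.

**Definition 2.** *The vector $X$ is of quadratic type if there is a symmetric matrix $A$ with at most one positive eigenvalue, counted with multiplicity, such that $x\sim y$ whenever*

$$q(x)=q(y)\le0,\qquad\text{or}\qquad q(x)=q(y)>0\ \text{ and }\ \langle e,x\rangle\langle e,y\rangle>0 .$$

*Here $q(x)=x^\top Ax$, and $e$ is a unit eigenvector for the largest eigenvalue of $A$.*

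The set $\{q>0\}$ is empty or a double cone whose halves are separated by $e^\perp$. Negative definite matrices give the laws for which $\psi_X(t)$ is a function of $(\|t\|^2,t^\top At)$. In this description $A$ can be any symmetric matrix, since a multiple of $\mathrm I_d$ may be subtracted. Examples are elliptical vectors and their sums with independent spherical noise. The choice $A=ee^\top$ gives the laws that are rotationally symmetric about a line, that is, $O(e^\perp)$-invariant.

**Definition 3.** *The vector $X$ is of rotational type $m$ if $X\overset d=-X$ and its law is $O(M)$-invariant for some subspace $M$ of dimension $d-m+1$.*

**Proposition 1.** *If $X$ is of quadratic type or of rotational type $m$, then $\mathcal U(E)\ne\emptyset$ for every subspace $E$ of dimension at least $m$, including $E=\mathbb R^d$.*

*Proof.* In the rotational case, take a unit vector $u\in E\cap M$ and note that $-R_u\in O(M)$.

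In the quadratic case, let $u$ maximize $q$ on $E\cap\mathbb S$. Then $\nabla q(u)\perp E$, so $R_u$ preserves $q$ on $E$. Suppose that $x=au+z\in E\cap\mathbb S$, with $z\perp u$, satisfies $q(x)>0$. Then $q(u)>0$, and $q(z)\le0$ because $A$ has only one positive eigenvalue. Hence $q(au+sz)=a^2q(u)+s^2q(z)>0$ for $|s|\le1$. The segment from $x$ to $R_ux$ therefore avoids $e^\perp$, on which $q\le0$. So $R_ux\sim x$ for all $x\in E\cap\mathbb S$. $\square$

## 3. Theoretical results

### 3.1. The classification

Our main theorem states that there are no other examples.

**Theorem 1.** *Let $X\in\mathbb R^d$ be a random vector with finite mean, equal to zero, and let $2\le m\le d-1$. The following are equivalent:*

1. *$\pi_EX$ is axially symmetric for $\nu$-almost every $E\in\mathbb G$;*
2. *$\pi_EX$ is axially symmetric for every $E\in\mathbb G$;*
3. *$X$ is of quadratic type or of rotational type $m$.*

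*When these conditions hold, $X$ is axially symmetric.*

**Remark 1.** The class of laws in Theorem 1 grows strictly with $m$. For $m\ge3$, let $X$ be uniform on the first $m-1$ coordinate vectors and their negatives. It is of rotational type $m$. It is not of rotational type $m-1$, because a finitely supported $O(M)$-invariant law with $\dim M\ge2$ is carried by $M^\perp$. It is not of quadratic type, because the second and fourth moments of $x^\top X$ are proportional to $\sum_{i<m}x_i^2$ and $\sum_{i<m}x_i^4$, whose gradients are linearly independent on a dense open subset of $\mathbb S$.

We fix some notation for the proof. Let $\mathcal F$ be a countable family of real $C^1$ functions on $\mathbb S$ such that

$$x\sim y\iff f(x)=f(y)\ \text{ for all }f\in\mathcal F.\tag{3}$$

The real and imaginary parts of $x\mapsto\psi_X(rx)$, $r\in\mathbb Q$, form such a family. Their differentiability is where the finite mean is used. Two vectors are called *parallel* if they are linearly dependent.

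Write $a\wedge b=ab^\top-ba^\top$, and let $\mathfrak{so}(M)$ be the span of $\{a\wedge b:a,b\in M\}$. For orthonormal $a,b,c$ we have $[a\wedge b,a\wedge c]=c\wedge b$. Hence, for each nonzero $a\in M$,

$$\{a\wedge b:b\in M\}\ \text{ generates the Lie algebra }\mathfrak{so}(M).\tag{4}$$

The infinitesimal symmetries on an open set $O\subset\mathbb S$ form the space

$$\mathfrak k(O)=\{\Omega\in\mathfrak{so}(\mathbb R^d):\langle\nabla f(x),\Omega x\rangle=0\ \text{ for all }x\in O,\ f\in\mathcal F\}.$$

This is a Lie algebra: if two smooth vector fields annihilate $f$, so does their commutator, first in the sense of distributions and then pointwise. If $\dim M\ge2$ and $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)$, then the law of $X$ is $O(M)$-invariant, since the orbits of $O(M)$ are connected.

Finally, for an open set $\mathcal V\subset\mathbb G$, let $\mathbb S(\mathcal V)=\bigcup_{E\in\mathcal V}(E\cap\mathbb S)$. This set is open in $\mathbb S$.

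### 3.2. A local alternative

**Proposition 2.** *Suppose that $\mathcal U(E)\ne\emptyset$ for all $E$ in a nonempty open set $\mathcal O\subset\mathbb G$. Then there are a nonempty open set $\mathcal V\subset\mathcal O$ and axes $u(E)\in\mathcal U(E)$, $E\in\mathcal V$, for which one of the following holds.*

*(I) For each $E\in\mathcal V$ there is a subspace $M\ni u(E)$, with $\dim M\ge d-m+1$, such that every point of a dense subset of $E\cap\mathbb S$ has a neighborhood $O$ in $\mathbb S$ with $\mathfrak{so}(M)\subset\mathfrak k(O)$.*

*(II) There is a nonscalar quadratic form $q$ such that $\nabla f$ and $\nabla q$ are parallel on $\mathbb S(\mathcal V)$ for all $f\in\mathcal F$, and $\nabla q(u(E))$ is nonzero and orthogonal to $E$ for all $E\in\mathcal V$.*

The proof needs two lemmas. The first uses the standard argument for principal orbit types [4].

**Lemma 1.** *Under the hypothesis of Proposition 2, there are a nonempty open set $\mathcal V\subset\mathcal O$ and a $C^1$ map $u:\mathcal V\to\mathbb S$ of constant rank with $u(E)\in\mathcal U(E)$.*

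*Proof.* After shrinking $\mathcal O$, choose linear isometries $J_E:\mathbb R^m\to E$ depending smoothly on $E$. Let $G(E)\subset O(m)$ be the compact group preserving all the functions $f\circ J_E$. Choose $E_0\in\mathcal O$ so that $G(E_0)$ has minimal dimension and, subject to this, the fewest connected components.

Enumerate $\mathcal F=\{f_1,f_2,\dots\}$ and put

$$p_N(E)=\Big(\int_{\mathbb S^{m-1}}f_j(J_Ez)\,z^{\otimes \ell}\,dz\Big)_{j,\ell\le N}.$$

This is a $C^1$ map into a finite-dimensional space on which $O(m)$ acts orthogonally. By the Stone–Weierstrass theorem, the stabilizers of $p_N(E)$ decrease to $G(E)$. A decreasing sequence of compact Lie groups is eventually constant, so we may fix $N$ such that $p_N(E_0)$ has stabilizer $G(E_0)$.

The nearest-point map $\rho$ onto the orbit of $p_N(E_0)$ is smooth and equivariant near that orbit. Using a smooth local section of the orbit map, write $\rho(p_N(E))=g(E)\,p_N(E_0)$ for $E$ near $E_0$, with $g(E)\in O(m)$ of class $C^1$. Equivariance gives $G(E)\subset g(E)G(E_0)g(E)^{-1}$, and the choice of $E_0$ forces equality.

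Take $v$ with $J_{E_0}v\in\mathcal U(E_0)$. Then $u(E)=J_E\,g(E)v$ belongs to $\mathcal U(E)$. Restrict $u$ to the open set where its rank is maximal. $\square$

The second lemma is a local $C^1$ version, for two separate pieces of hypersurface, of the characterization in [2].

**Lemma 2.** *Let $\Gamma,\Gamma'$ be connected $C^1$ hypersurfaces of $\mathbb S$, with normal vector fields $N,N'$ tangent to $\mathbb S$. Suppose that*

$$\langle N(x),y\rangle=\langle N'(y),x\rangle\neq0\qquad\text{for all }x\in\Gamma,\ y\in\Gamma'.\tag{5}$$

*Then some nonzero quadratic form vanishes on $\Gamma\cup\Gamma'$.*

*Proof.* We first note that a connected $C^1$ hypersurface of $\mathbb S$ with a nowhere vanishing normal field $Bx$, where $B$ is skew-symmetric, lies in a hyperplane through the origin. Indeed, the form $\langle Bx,dx\rangle$ vanishes on the cone over the hypersurface, and by Stokes' theorem so does its exterior derivative. The alternating form defined by $B$ thus vanishes on a hyperplane, so $B=a\wedge b$ for some $a,b$. The equation $\langle Bx,dx\rangle=0$ then says that the ratio $\langle a,x\rangle:\langle b,x\rangle$ is constant.

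Suppose that $\Gamma\subset a^\perp$ for a unit vector $a$. Then $\Gamma$ spans $a^\perp$, and $N(x)$ is a multiple of $a$. By (5), $\langle a,y\rangle\ne0$ on $\Gamma'$, and $\pi_{a^\perp}N'(y)/\langle a,y\rangle$ is a constant vector $b$. Since $N'(y)\perp y$, we obtain

$$N'(y)=\langle a,y\rangle b-\langle b,y\rangle a=(b\wedge a)y .$$

So $\Gamma'$ also lies in a hyperplane, and a product of two linear forms does the job. The same applies with $\Gamma$ and $\Gamma'$ exchanged.

Otherwise both sets span $\mathbb R^d$. Letting $y$ run through a basis in (5) shows that $N(x)=Bx$ for a fixed matrix $B$. Then (5) gives $N'(y)=B^\top y$. The form $x^\top Bx$ vanishes on both sets, and it is nonzero by the first paragraph. $\square$

*Proof of Proposition 2.* Suppose first that all $f\in\mathcal F$ are constant on $E\cap\mathbb S$ for every $E\in\mathcal O$. For $x\in\mathbb S(\mathcal O)$, the subspaces in $\mathcal O$ that contain $x$ span $\mathbb R^d$, so $\nabla f(x)=0$. Then (I) holds with $M=\mathbb R^d$. Otherwise, shrink $\mathcal O$ so that on each of its elements some $f$ is nonconstant. Take $\mathcal V$ and $u$ from Lemma 1, and let $k\le d-1$ be the rank of $u$.

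Consider the manifold $\mathcal I=\{(E,x):E\in\mathcal V,\ x\in E\cap\mathbb S\}$. Its tangent vectors at $(E,x)$ are the pairs $(H,\xi)$, where $H:E\to E^\perp$ is linear, $\xi\perp x$ and $\pi_{E^\perp}\xi=Hx$. Since $u(E)\in E$, we have $\pi_{E^\perp}du(H)=Hu$. Hence $T=\ker du$ consists of maps that vanish at $u$, and we regard it as a subspace of $\operatorname{Hom}(F,E^\perp)$, where $F=E\cap u^\perp$. As $\dim T=m(d-m)-k$, its codimension there is

$$k-(d-m)\le m-1.\tag{6}$$

In particular, $k\ge d-m$. Put $Tx=\{Hx:H\in T\}$. The map $\Phi(E,x)=(u(E),x)$ on $\mathcal I$ satisfies

$$\operatorname{rank}d\Phi=k+(m-1)+\dim Tx.\tag{7}$$

*Case 1: $Tx=E^\perp$ at some point $(E,x)\in\mathcal I$.* This condition is open, so after shrinking $\mathcal V$ every $E\in\mathcal V$ contains such a point. Fix $E$. The failure of the condition is an algebraic condition on $x$, so the condition holds on a dense subset of $E\cap\mathbb S$. Let $x$ be in this subset.

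By the constant rank theorem, a neighborhood of $E$ is mapped by $u$ onto a $k$-dimensional $C^1$ submanifold $U$ of $\mathbb S$. By (7), $\Phi$ is a submersion into $U\times\mathbb S$ at $(E,x)$. Writing $u=u(E)$, it follows that $R_{u'}x'\sim x'$ for all $(u',x')\in U\times\mathbb S$ near $(u,x)$. Therefore $R_{u'}R_uy\sim y$ for all $u'\in U$ near $u$ and all $y$ in a neighborhood $O$ of $R_ux$.

The derivative of $R_{u'}R_u$ at $u'=u$ in a tangent direction $\eta$ of $U$ is $2\,\eta\wedge u$. Thus $\eta\wedge u\in\mathfrak k(O)$. Let $M$ be spanned by $u$ and the tangent space of $U$ at $u$. It does not depend on $x$, it has dimension $k+1\ge d-m+1$, and $\mathfrak{so}(M)\subset\mathfrak k(O)$ by (4). This is (I).

*Case 2: $Tx\ne E^\perp$ everywhere on $\mathcal I$.* Fix $E$. For each nonzero $z\in F$, the annihilator of $T$ in $F\otimes E^\perp$ contains a nonzero tensor $z\otimes w_z$. If $z_1,\dots,z_{m-1}$ is a basis of $F$, the corresponding tensors are independent. By (6) they form a basis of the annihilator, and $k=d-1$. Expanding the tensor corresponding to $z_1+\dots+z_{m-1}$ in this basis shows that all $w_{z_i}$ are multiples of one vector $w$. Hence $T=\operatorname{Hom}(F,E^\perp\cap w^\perp)$.

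By (7), $\Phi$ has rank $2d-3$ whenever $x\ne\pm u(E)$. The map $u\mapsto R_ux$ is a local diffeomorphism where $\langle u,x\rangle\ne0$. Consequently,

$$\Psi(E,x)=(x,R_{u(E)}x)\ \text{ has rank }2d-3\ \text{ whenever }0<|\langle u(E),x\rangle|<1.\tag{8}$$

If $(x,y)=\Psi(E,x)$, then $R_{u(E)}$ exchanges $x$ and $y$ and preserves each $f\in\mathcal F$ on $E\cap\mathbb S$. Differentiating along $E$ gives

$$\langle\nabla f(x),y\rangle=\langle\nabla f(y),x\rangle.\tag{9}$$

Fix $E_0\in\mathcal V$ and put $u_0=u(E_0)$. Some $f\in\mathcal F$ is nonconstant on a great circle of $E_0$ through $u_0$. Choose $x_0$ on this circle with $0<|\langle u_0,x_0\rangle|<1$, at which the derivative of $f$ along the circle is nonzero. For $y_0=R_{u_0}x_0$, both sides of (9) are then nonzero.

Near $(x_0,y_0)$, the set $\Sigma=\{(x,y):f(x)=f(y)\}$ is a $C^1$ manifold of dimension $2d-3$. The map $\Psi$ takes values in $\Sigma$, so by (8) its image contains a neighborhood of $(x_0,y_0)$ in $\Sigma$. Thus (9) holds on all of $\Gamma\times\Gamma'$, where $\Gamma$ and $\Gamma'$ are small connected neighborhoods of $x_0$ and $y_0$ in the level set $\{f=f(x_0)\}$. Lemma 2 gives a nonzero quadratic form $q$ vanishing on $\Gamma\cup\Gamma'$. It is nonscalar because it has zeros on $\mathbb S$.

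Let $(E,x')\in\mathcal I$ be close to $(E_0,x_0)$, and write $u=u(E)$. By transversality, the great circle through $u$ and $x'$ meets $\Gamma$ at a point $x$ near $x_0$. Then $R_ux\in\Gamma'$, and (2) gives $\nabla q(u)\perp x$. Since also $\nabla q(u)\perp u$, we get $\nabla q(u)\perp x'$. As $x'$ ranges over an open subset of $E\cap\mathbb S$, it follows that $\nabla q(u(E))\perp E$ for all $E$ near $E_0$. The map $u$ is a submersion, so we can shrink $\mathcal V$ to a set where this holds and $\nabla q(u(E))\ne0$.

Now let $f\in\mathcal F$ be arbitrary. Both $f(x)-f(y)$ and $q(x)-q(y)$ vanish on the image of $\Psi$. At the points described in (8), the image of $d\Psi$ is a hyperplane in the tangent space of $\mathbb S\times\mathbb S$. So $(\nabla f(x),-\nabla f(y))$ and $(\nabla q(x),-\nabla q(y))$ are parallel. By continuity, $\nabla f$ and $\nabla q$ are parallel on all of $\mathbb S(\mathcal V)$. This is (II). $\square$

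### 3.3. From local to global symmetry

A continuous family of reflections that preserve a law generates a rotation group; see [8] and, for axes, [5, Proposition 2]. The symmetries in (I) are only local, however, and different regions of the sphere could have different ones. The next two lemmas show that at most $m$ regions are enough to rule out all large rotation groups that are not global. This number matters because one subspace in $\mathbb G$ can meet any $m$ regions.

A *block* of an open set $O\subset\mathbb S$ is a subspace $M$ of dimension at least two that is maximal subject to $\mathfrak{so}(M)\subset\mathfrak k(O)$. A subspace is *large* if its dimension is at least $d-m+1$.

**Lemma 3.** *Distinct blocks of an open set are orthogonal.*

*Proof.* Let $\mathfrak{so}(M),\mathfrak{so}(M')\subset\mathfrak k(O)$, where $M$ and $M'$ have dimension at least two and are not orthogonal. We show that $\mathfrak{so}(M+M')\subset\mathfrak k(O)$. If $M\cap M'\ne\{0\}$, this follows from (4). Otherwise take nonorthogonal planes $P\subset M$ and $P'\subset M'$. It suffices to treat $P$ and $P'$, because $P+P'$ meets both $M$ and $M'$.

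The singular value decomposition gives orthonormal bases $a,b$ of $P$ and $a',b'$ of $P'$ with

$$\langle a,b'\rangle=\langle a',b\rangle=0,\qquad\langle a,a'\rangle>0,\qquad\langle b,b'\rangle\ge0.$$

Put $\Omega=a\wedge b$ and $\Omega'=a'\wedge b'$. At $x=b+b'$, the vectors $\Omega x$, $\Omega'x$ and $[\Omega,\Omega']x$ are nonzero multiples of $a$, $a'$ and $b'-b$. These three vector fields are therefore independent on a dense open subset of $\mathbb S$. There they span $(P+P')\cap x^\perp$, which contains $\Omega''x$ for every $\Omega''\in\mathfrak{so}(P+P')$. By continuity of the gradients, $\Omega''\in\mathfrak k(O)$. $\square$

Define

$$\omega(O)=\sum_{M\text{ a large block of }O}\big(\dim M-(d-m)\big),$$

so that $\omega(\emptyset)=m$. Call a nonempty open set $O$ *stable* if $\mathfrak k(O')=\mathfrak k(O)$ for every nonempty open $O'\subset O$.

**Lemma 4.** *There are stable sets $O_1,\dots,O_j$, with $j\le m-\omega(\mathbb S)$, such that every large subspace $M$ with $\mathfrak{so}(M)\subset\mathfrak k(O_i)$ for all $i$ satisfies $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)$.*

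*Proof.* Every nonempty open set contains a stable one, obtained by maximizing $\dim\mathfrak k$. The union of the stable sets is therefore dense, and $\mathfrak k(\mathbb S)$ is the intersection of their Lie algebras.

Let $O\subset O'$. Each block of $O'$ lies in a block of $O$. Suppose that a large block of $O$, of dimension $n$, is not a block of $O'$, and that it contains $r$ large blocks of $O'$. Their total contribution to $\omega(O')$ is $0$ if $r=0$, at most $n-1-(d-m)$ if $r=1$, and at most $n-r(d-m)$ if $r\ge2$, by Lemma 3. Each bound is smaller than $n-(d-m)$. Hence $\omega(O')\le\omega(O)$, with strict inequality unless all large blocks of $O$ are blocks of $O'$.

Start from $O=\emptyset$. As long as $O$ has a large block $M$ with $\mathfrak{so}(M)\not\subset\mathfrak k(\mathbb S)$, add to $O$ a stable set whose Lie algebra does not contain $\mathfrak{so}(M)$. Each step lowers $\omega(O)$, which starts at $m$ and never falls below $\omega(\mathbb S)$. $\square$

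The last lemma describes the global form of alternative (II).

**Lemma 5.** *Let $q$ be a nonscalar quadratic form with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. Suppose that $\nabla f$ and $\nabla q$ are parallel on $\mathbb S$ for all $f\in\mathcal F$. If $x,y\in\mathbb S$ and $q(x)=q(y)=c$, then $x\sim y$ in each of the following cases:*

- *$\lambda_{d-1}\le c\le\lambda_2$;*
- *$c>\lambda_2$ and $\langle e_1,x\rangle\langle e_1,y\rangle>0$;*
- *$c<\lambda_{d-1}$ and $\langle e_d,x\rangle\langle e_d,y\rangle>0$.*

*Proof.* Let $L_c=\mathbb S\cap\{q=c\}$ and $f\in\mathcal F$. If $c\in(\lambda_d,\lambda_1)$ is not an eigenvalue, then $L_c$ is a regular level set, and $f$ is constant on its components. It is diffeomorphic to a product of two spheres of total dimension $d-2$, and is either connected or has two antipodal components. So the set $\{f(x),f(-x)\}$ is the same for all $x\in L_c$.

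This extends by continuity to the eigenvalues. Indeed, the only local extrema of $q$ on $\mathbb S$ are global. Any two points of $L_c$ can therefore be approximated by two points on a common regular level, slightly above $c$ if $c<\lambda_1$ and slightly below it otherwise.

Thus $f$ takes at most two values on any $L_c$, and is constant on its connected components. For $c>\lambda_2$, each set $L_c\cap\{\pm\langle e_1,x\rangle>0\}$ is a $(d-2)$-sphere or a point. This gives the second case, and the third is symmetric.

In the first case, choose unit vectors $a\in\operatorname{span}(e_1,e_d)$ and $b\in\operatorname{span}(e_2,e_{d-1})$ with $q(a)=q(b)=c$. The great circle through $a$ and $b$ lies in $L_c$. Hence $f(a)=f(-a)$, and $f$ is constant on $L_c$. $\square$

*Proof of Theorem 1.* Conditions 1 and 2 are equivalent because a closed subset of $\mathbb G$ of full measure is all of $\mathbb G$. In view of Proposition 1, it remains to assume condition 2 for a vector $X$ that is not of rotational type $m$, and to prove that $X$ is of quadratic type.

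Put $D=\mathbb S$ if $\omega(\mathbb S)=0$, and $D=\{x:x\not\sim-x\}$ if $\omega(\mathbb S)\ge1$. The set $D$ is open, and it is nonempty because $X$ is not of rotational type $m$. We use two observations.

(a) *If $E\in\mathbb G$ meets $D$, then no $u\in\mathcal U(E)$ lies in a large subspace $M$ with $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)$.* Otherwise $\omega(\mathbb S)\ge1$ and $-R_u\in O(M)$, so that $x\sim R_ux\sim-x$ for all $x\in E\cap\mathbb S$.

(b) *Let $f\in\mathcal F$ and $g(x)=f(x)-f(-x)$. Every component of $\{g\ne0\}$ contains a point $x$ such that $\nabla f\ne0$ at $x$ or at $-x$.* The odd function $g$ has a zero, so the component has a nonempty boundary, on which $g$ vanishes. Hence $g$ is not constant on the component.

*Step 1: finding the quadratic form.* Take $O_1,\dots,O_j$ from Lemma 4. Let $D^*$ be the open set of points of $D$ at which some $\nabla f$ is nonzero. Let $\mathcal O$ consist of the subspaces $E\in\mathbb G$ that meet every $O_i$ and, if $\omega(\mathbb S)\ge1$, also meet $D^*$. In the latter case $D^*\neq\emptyset$ by (b). At most $m$ nonempty open sets are to be met, so $\mathcal O$ is open and nonempty.

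Apply Proposition 2 to $\mathcal O$. In case (I), stability would give $\mathfrak{so}(M)\subset\mathfrak k(O_i)$ for all $i$. Lemma 4 would then give $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)$, contrary to (a). So (II) holds, on a set $\mathcal V$ and for a form $q(x)=x^\top Ax$.

If $M$ is a large eigenspace of $A$, then $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S(\mathcal V))$, since $O(M)$ preserves $q$. The set $\mathbb S(\mathcal V)$ meets every $O_i$. Stability and Lemma 4 give

$$\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)\quad\text{for every large eigenspace }M\text{ of }A.\tag{10}$$

Moreover, $\mathbb S(\mathcal V)$ meets $D^*$. This holds by construction if $\omega(\mathbb S)\ge1$. If $\omega(\mathbb S)=0$ and it failed, all gradients would vanish on $\mathbb S(\mathcal V)$. Stability and Lemma 4, with $M=\mathbb R^d$, would then give $\omega(\mathbb S)=m$.

Call a nonempty open set $W\subset D$ *admissible* if $\nabla q\ne0$ on $W$ and, for some $f\in\mathcal F$, the gradient $\nabla f$ is a nonzero multiple of $\nabla q$ at each point of $W$. We have shown that admissible sets exist.

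*Step 2: propagation.* We claim that if $E\in\mathbb G$ meets an admissible set $W$, then

$$\begin{gathered}\nabla f\text{ and }\nabla q\text{ are parallel on }E\cap\mathbb S\text{ for all }f\in\mathcal F,\\ \nabla q(u)\perp E\text{ for some }u\in\mathcal U(E).\end{gathered}\tag{11}$$

Both conditions are closed in $E$. It therefore suffices to verify them somewhere in each nonempty open set of subspaces meeting $W$. Apply Proposition 2 to such a set.

In case (I), $\mathfrak{so}(M)\subset\mathfrak k(O)$ for some nonempty open $O\subset W$. For $\Omega\in\mathfrak{so}(M)$, admissibility gives $\langle Ax,\Omega x\rangle=0$ on $O$, and hence everywhere. So $A$ commutes with $\mathfrak{so}(M)$. It follows that $A$ acts as a scalar on every plane in $M$, and $M$ lies in a large eigenspace of $A$. By (10), this contradicts (a).

Thus (II) holds for some form $q'$. By admissibility, $\nabla q'$ and $\nabla q$ are parallel on a nonempty open set, and hence on $\mathbb S$, both being polynomial. Since $\nabla q'$ is nonzero on a dense set and at $u(E)$, the conclusions of (II) for $q'$ imply (11). This proves the claim.

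Every point of $\mathbb S$ lies in a subspace $E\in\mathbb G$ meeting $W$, because $m\ge2$. So all the gradients $\nabla f$ are parallel to $\nabla q$ on $\mathbb S$, and Lemma 5 applies.

*Step 3: central symmetry can fail on one side only.* Suppose that the set $\{x:x\not\sim-x\}$ meets both $\{q>\lambda_2\}$ and $\{q<\lambda_{d-1}\}$. By Lemma 5 it avoids $\{q=\lambda_2\}$. Observation (b) therefore provides an admissible set $W\subset\{q>\lambda_2\}\cap\{x:x\not\sim-x\}$.

Choose $x_+\in W$, a point $x_-\not\sim-x_-$ with $q(x_-)<\lambda_{d-1}$, and $E\in\mathbb G$ containing both. Let $u$ be given by (11). Then $q(R_ux_+)=q(x_+)$ and $R_ux_+\sim x_+\not\sim-x_+$. By Lemma 5, $x_+$ and $R_ux_+$ lie in the same half of the double cone $\{x:q(x)>\lambda_2\|x\|^2\}$. This half is a convex cone, so it contains

$$x_++R_ux_+=2\langle u,x_+\rangle u .$$

Hence $q(u)>\lambda_2$. The same argument for $x_-$ gives $q(u)<\lambda_{d-1}\le\lambda_2$, a contradiction.

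After replacing $q$ by $-q$ if necessary, we thus have $x\sim-x$ on $\{q<\lambda_{d-1}\}$. By Lemma 5, $X$ is of quadratic type, with the matrix $A-\lambda_2\mathrm I_d$. $\square$

### 3.4. One random projection under Carleman's condition

The vector $X$ satisfies Carleman's condition if all its moments are finite and $\sum_{k\ge1}(\mathbb E\|X\|^k)^{-1/k}=\infty$. The law of each $x^\top X$ is then determined by its moments; see [7].

**Theorem 2.** *Let $X\in\mathbb R^d$ be centered and satisfy Carleman's condition, and let $2\le m\le d-1$. The probability $\nu\{E:\mathcal U(E)\ne\emptyset\}$ is zero or one. It equals one if and only if at least one of the following holds:*

1. *$\psi_X(t)$ is a function of $(\|t\|^2,t^\top At)$ for some symmetric matrix $A$;*
2. *$X$ is rotationally symmetric about a line;*
3. *$X$ is of rotational type $m$.*

*Proof.* In each of the three cases the probability is one, by Proposition 1. Conversely, suppose that it is positive. The polynomials $P_k(x)=\mathbb E[(x^\top X)^k]$ satisfy (3), so we may take them as the family $\mathcal F$.

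By (1) and Hilbert's basis theorem, the set $\{(E,u):u\in\mathcal U(E)\}$ is real algebraic. Its projection to $\mathbb G$ is semialgebraic, and a semialgebraic subset of positive measure has nonempty interior [3]. So Proposition 2 applies.

In case (I), analyticity gives $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)$ for the subspace $M$ attached to each $E\in\mathcal V$. Since $u(E)\in M$, we have $x\sim R_{u(E)}x\sim-x$ on $E\cap\mathbb S$. The odd polynomials $P_k$ thus vanish on the open set $\mathbb S(\mathcal V)$, and hence identically. So $X$ is of rotational type $m$.

In case (II), analyticity shows that $\nabla P_k$ and $\nabla q$ are parallel on all of $\mathbb S$, and Lemma 5 applies. If $\lambda_2=\lambda_d$ or $\lambda_1=\lambda_{d-1}$, then $q$ has an eigenspace $M$ of dimension $d-1$. As $\mathfrak{so}(M)\subset\mathfrak k(\mathbb S)$, the vector $X$ is rotationally symmetric about a line.

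Otherwise, let $s_i$ be the reflection that changes the sign of the coordinate along $e_i$. Lemma 5 gives $s_ix\sim x$ on the nonempty open set $\{q<\lambda_2\}$ for $i=1$, on the nonempty open set $\{q>\lambda_{d-1}\}$ for $i=d$, and everywhere for the other $i$. By analyticity, every $s_i$ preserves every $P_k$. So $x\sim-x$ for all $x$, and by Lemma 5 the law of $x^\top X$ depends only on $q(x)$. This is the first case. $\square$

### 3.5. Two counter-examples with finite moments of all orders

Let $\eta$ be a nonzero smooth function with compact support in $\mathbb R^d\setminus\{0\}$, such that $\eta(-t)=\overline{\eta(t)}$. It is the Fourier transform of a real Schwartz function $k$ whose moments all vanish. Put $p(x)=\sup_{\|y\|\ge\|x\|}|k(y)|$. Then $(p+k)/\int p$ is a centered probability density with finite moments of all orders. Its characteristic function is a real radial function plus a positive multiple of $\eta$.

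*The list in Theorem 2 becomes incomplete.* Let $q(t)=\sum_i\lambda_it_i^2$, with $\lambda_1>0>\lambda_2>\dots>\lambda_d$. Take $\chi\in C_c^\infty(0,\infty)$ real with $\chi(1)=1$, and a smooth function $\theta$ that vanishes on $(-\infty,\lambda_1/2]$ and is strictly increasing afterwards. Set

$$\eta(t)=\mathrm i\,\operatorname{sgn}(t_1)\,\chi(\|t\|)\,\theta\big(q(t)/\|t\|^2\big).$$

The resulting vector $X$ is of quadratic type, so all its projections of dimension at least two are axially symmetric. It is not centrally symmetric, which excludes cases 1 and 3 of Theorem 2. The imaginary part of $\psi_X$ has its unique maximum on $\mathbb S$ at $e_1$, and near $e_1$ it is a strictly increasing function of $q$. Since $\lambda_2\ne\lambda_3$, case 2 is excluded as well. The distinction between the two halves of the cone in Definition 2 is therefore needed.

*The zero–one law fails.* Choose a basis $v_1,\dots,v_d$ of vectors close to $e_1$, with distinct norms. Let $\eta$ be the sum of identical nonnegative radial bumps, supported on very small balls centered at the points $\pm v_i$. An orthogonal map preserving $\eta$ sends each $v_i$ to $\pm v_i$, and the signs agree because $\langle v_i,v_j\rangle>0$. So $X$ has no axis, and by Theorem 1 a random projection is axially symmetric with probability less than one. This probability is positive: every $E$ close to a subspace of $e_1^\perp$ misses the support of $\eta$, and then $\pi_EX$ is spherical.

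## 4. Application: radiographs of convex bodies

Let $X$ be uniform on a convex body $K$. For $d=3$ and $m=2$, the density of $\pi_EX$ is proportional to the radiograph of $K$ in the direction $E^\perp$, that is, to its chord length function. For smooth, positively curved bodies, the arbitrary function in the first case of Theorem 2 largely disappears.

**Theorem 3.** *Let $K\subset\mathbb R^d$ be a convex body with $C^2$ boundary, positive Gauss curvature and centroid at the origin. Let $X$ be uniform on $K$, and let $2\le m\le d-1$. Then $\pi_EX$ is axially symmetric with positive $\nu$-probability if and only if $K$ is one of the following:*

1. *an ellipsoid;*
2. *a body of revolution about a line;*
3. *a body invariant under $O(L)$ and $O(L^\perp)$ for some subspace $L$;*
4. *a centrally symmetric body invariant under $O(M)$, with $\dim M=d-m+1$.*

*For $d=3$ and $m=2$, these are the ellipsoids and the bodies of revolution.*

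*Proof.* Sufficiency follows from Proposition 1. For necessity, apply Theorem 2. Its second and third cases give bodies in the list, and so does its first case when $A$ has at most two distinct eigenvalues. Assume therefore that the law of $x^\top X$, $x\in\mathbb S$, depends only on $q(x)=x^\top Ax$, and that at least three of the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$ are distinct.

Let $h$ be the support function of $K$, and let $\kappa(x)$ be the Gauss curvature at the boundary point with outer normal $x$. The function $h$ is $C^2$ away from the origin. Its Hessian at $x\in\mathbb S$ annihilates $x$ and has determinant $1/\kappa(x)$ on $x^\perp$ [12, Section 2.5].

The support of $x^\top X$ ends at $h(x)$. As $\delta\downarrow0$, its density at $h(x)-\delta$ is asymptotic to $c_K\,\delta^{(d-1)/2}\kappa(x)^{-1/2}$, where $c_K>0$ does not depend on $x$. So $h$ and $\kappa$ are functions of $q$ on $\mathbb S$. The same is then true of

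$$\det\big(\tfrac12\operatorname{Hess}h^2(x)\big)=h(x)^{d+1}/\kappa(x).\tag{12}$$

Write $h^2(t)=\|t\|^2\gamma(q(t)/\|t\|^2)$. The function $\gamma$ is positive. It is $C^2$ on $(\lambda_d,\lambda_1)$, because each value in this interval is attained at a point where $\nabla q\neq0$. Fix $c$ in the interval, and put $C=A-c\,\mathrm I_d$ and $B=\gamma(c)\mathrm I_d+\gamma'(c)C$. At every $x\in\mathbb S$ with $q(x)=c$, Taylor's formula gives

$$\tfrac12\operatorname{Hess}h^2(x)=B+2\gamma''(c)\,(Cx)(Cx)^\top .$$

The eigenvalues of $C$ are $\mu_i=\lambda_i-c$, and those of $B$ are $b_i=\gamma(c)+\gamma'(c)\mu_i$.

Suppose that $\gamma''$ does not vanish identically. Since $db_i/dc=\gamma''(c)\mu_i$, we can choose $c$ so that $\gamma''(c)$, all $\mu_i$ and all $b_i$ are nonzero. In eigenvector coordinates, the determinant (12) equals

$$\det B\,\Big(1+2\gamma''(c)\sum_i\frac{\mu_i^2}{b_i}\,x_i^2\Big).$$

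So $\sum_i(\mu_i^2/b_i)s_i$ is constant on the polytope $\{s\ge0:\sum_is_i=1,\ \sum_i\mu_is_i=0\}$. This polytope contains a point with all coordinates positive. It follows that $\mu_i^2/b_i=\alpha+\beta\mu_i$ for some $\alpha,\beta$ and all $i$. The equation

$$\mu^2=(\alpha+\beta\mu)\big(\gamma(c)+\gamma'(c)\mu\big)$$

thus has three distinct roots, and holds identically in $\mu$. Since $\gamma(c)>0$, the constant and linear coefficients give $\alpha=\beta=0$, which is impossible.

Therefore $\gamma$ is affine, $h^2$ is a quadratic form, and $K$ is an ellipsoid. $\square$
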